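\documentclass{elsarticle}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Nearly Tight Entropy Bounds from Another Card Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Using a card trick with two indistinguishable kinds of deck, we show that for all constants \(0 < \alpha < \beta < 1\), deciding whether a rapidly mixing $\sigma$-ary Markov source of order $k$ has entropy at most \(\alpha \log \sigma\) or at least \(\beta \log \sigma\) takes \(\sigma^{k + \alpha / \beta}\) characters, up to a factor polynomial in \(k \log \sigma\).
\end{abstract}

\end{frontmatter}

A magician can often locate a run of cards in a shuffled deck after hearing only their colours, because a long pattern of colours is unlikely to occur twice.  Gagie~\cite{Gag10} noticed that this fact also limits what can be learned about a Markov source: until some $k$-tuple is repeated, a random string could just as well have come from a deterministic source of order $k$.  He deduced the following lower bound for estimating entropy.

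\begin{theorem}[Gagie, 2010~\cite{Gag10}] \label{thm:gagie}
Telling an unbiased memoryless $\sigma$-ary source from a deterministic one of order $k$, with success probability \(2/3\), takes \(\Omega (\sigma^{k/2})\) characters.
\end{theorem}

For these two kinds of source the exponent is correct.  Among \(O (\sigma^{k/2})\) disjoint \((k+1)\)-tuples from the unbiased source, two are likely to differ only in their last characters, and a deterministic source never emits such a pair.  We show that the exponent doubles as soon as the sources need only be nearly deterministic and nearly unbiased.  For example, telling a binary source of entropy at most $0.01$ from one of entropy at least $0.99$ takes \(2^k / k^{O(1)}\) characters, even if both mix in \(O(k)\) steps.  More generally, for all \(\sigma \geq 2\) and \(k \geq 1\), separating entropy \(\alpha \log \sigma\) from entropy \(\beta \log \sigma\) takes \(\sigma^{k + \alpha/\beta}\) characters (Theorems~\ref{thm:lower} and~\ref{thm:upper}), and approximating the entropy within a factor of $\gamma$ takes \(\sigma^{k + 1/\gamma^2}\) (Theorem~\ref{thm:ratio}).  Both bounds are tight up to factors polynomial in \(k \log \sigma\).

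Our logarithms are binary and our alphabet is \(\{0, \ldots, \sigma - 1\}\).  A $k$th-order Markov source is a stationary process in which the distribution of each character, given the past, depends only on the \emph{context} $w$ formed by the preceding $k$ characters.  We write \(P (\cdot \mid w)\) for this distribution, \(h(w)\) for its entropy and $\pi$ for the distribution of the context, so the source has entropy \(H = \sum_w \pi(w) h(w)\).  Its \emph{mixing time} is the least \(t \geq 1\) such that, starting from any $w$ with \(\pi(w) > 0\), the context $t$ steps later is within total variation distance \(1/4\) of $\pi$.  Without a bound on the mixing time, no number of characters suffices to estimate $H$~\cite{KV16}.

Here is our trick.  There are $D$ colours.  To make a \emph{deck of size $u$}, the magician takes $u$ cards and colours them independently and uniformly at random.  There is also an \emph{infinite} deck, from which every draw has an independent and uniform colour.  The magician announces two ways of choosing the size, one always giving a small deck and the other almost always giving the infinite one, and secretly uses one of them.  A spectator then draws $L$ times with replacement, sees the colours, and learns nothing at all about which way was used.

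\begin{lemma} \label{lem:trick}
For each integer \(L \geq 4\) there are distributions $\nu_0$ and $\nu_1$ on deck sizes such that $\nu_0$ is supported on \(\{1, \ldots, L^6\}\), \(\nu_1 (\infty) \geq 1 - 10/L\), and the sequence of colours in $L$ draws has the same distribution under $\nu_0$ as under $\nu_1$.
\end{lemma}

\begin{proof}
Group together the draws that return the same card.  For a deck of size $u$, a given partition of the draws into $p$ groups has probability \(x^{L-p} \prod_{i < p} (1 - ix)\), where \(x = 1/u\); this also holds for the infinite deck, with \(x = 0\).  Given the partition, the groups' colours are independent and uniform.  It is therefore enough that \(f (1/u)\) have the same mean under $\nu_0$ and $\nu_1$ for every polynomial $f$ of degree at most $L$.

Let \(u_0 = L^6\), let \(u_j = \lceil L^5 / j^2 \rceil\) for \(1 \leq j \leq L\), and let \(t_j = L^5 / u_j\).  Then \(t_0 = 1/L\), and \(j^2 - 1/L \leq t_j \leq j^2\) for \(j \geq 1\).  By Lagrange interpolation,
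\[f(0) = \sum_{j=0}^L b_j f (1/u_j)\,, \qquad \text{where } b_j = \prod_{i \neq j} \frac{t_i}{t_i - t_j}\,.\]
Clearly \(b_0 > 0\).  For distinct \(i, j \geq 1\) we have \(|t_i - t_j| \geq (1 - \frac{1}{3L}) |i^2 - j^2|\), and \(t_0 / (t_j - t_0) \leq 2 / (L j^2)\).  Since \((1 - \frac{1}{3L})^L \geq 2/3\), for \(j \geq 1\) we get
\[|b_j| \leq \frac{3}{L j^2} \prod_{\substack{1 \leq i \leq L \\ i \neq j}} \frac{i^2}{|i^2 - j^2|}
= \frac{3}{L j^2} \cdot \frac{2\,(L!)^2}{(L-j)!\,(L+j)!} \leq \frac{6}{L j^2}\,.\]
Thus \(Z = 1 + \sum_{b_j < 0} |b_j|\) is at most \(1 + 10/L\), and taking \(f = 1\) shows that \(Z = \sum_{b_j > 0} b_j\).  Set \(\nu_0 (u_j) = b_j / Z\) when \(b_j > 0\), set \(\nu_1 (u_j) = |b_j| / Z\) when \(b_j < 0\), and set \(\nu_1 (\infty) = 1/Z\).  The interpolation formula says that the means agree.
\end{proof}

To turn the trick into a source, we use about \(\sigma^{k + \alpha/\beta}\) decks and spread the draws so evenly that no deck is used more than $L$ times.  When $\sigma$ is small we first join characters into blocks, to have enough colours.  Fix constants \(0 < \alpha < \beta < 1\) and put
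\[\Lambda = k \log \sigma\,, \qquad r = \alpha / \beta\,, \qquad c = 60 / r\,, \qquad K = \max \{2c,\ 4 \beta / (1 - \beta)\}\,.\]
Throughout the construction we assume $\Lambda$ is sufficiently large; asymptotic notation refers to \(\Lambda \to \infty\), with constants depending only on $\alpha$ and $\beta$.

Let $\ell$ be the least positive integer such that \(S = \sigma^\ell\) is at least \(\Lambda^c\).  If \(\ell = 1\), let \(m = k\).  Otherwise let \(m = \lfloor k / \ell \rfloor - 7\); in this case \(S \leq \sigma^{2 (\ell - 1)} < \Lambda^{2c}\), so \(\ell / k = (\log S) / \Lambda = o(1)\) and \(m \to \infty\).  In both cases \(\ell \leq 2c \log \Lambda\) and \(\log S \leq \Lambda\).  Define
\[L = \lceil \Lambda^4 \rceil\,, \quad
B = \left\lfloor \frac{S^r}{L^7} \right\rfloor, \quad
D = \left\lfloor \frac{S - 1}{B} \right\rfloor, \quad
T = \left\lceil \frac{K \Lambda}{\ell} \right\rceil, \quad
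\rho = \frac{1}{T + 1}\,,\]
and call the elements of \(A = \{1, \ldots, B\} \times \{1, \ldots, D\}\) \emph{letters}.  Since \(S^r \geq \Lambda^{60}\), \(S - B \leq |A| < S\) and \(B \leq S / (2k)\), we have
\begin{equation} \label{eq:sizes}
B \geq S^r / \Lambda^{29} \geq S^{r/2} \geq \Lambda^{30}\,, \qquad |A| \geq S/2\,, \qquad S^m / 2 \leq |A|^m \leq 2^\Lambda\,.
\end{equation}

A \emph{collection of type} \(i \in \{0, 1\}\) has one deck for each pair \((v, y)\) with \(v \in A^m\) and \(1 \leq y \leq B\); the decks are made independently, with sizes chosen from $\nu_i$.  A \emph{game} played with a collection is a random sequence of letters.  Its first $m$ letters are independent and uniform.  At each later step the game stops with probability $\rho$.  If it does not stop, we choose $y$ uniformly, draw a colour $z$ from deck \((v, y)\), where $v$ consists of the last $m$ letters, and append the letter \((y, z)\).  Let $Q_v$ be the distribution of this letter.  The number of draws in a game is geometric with mean $T$, whatever the decks are.  We call a collection \emph{good} if
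\begin{enumerate}
\item[(i)] for each \(v \in A^m\), at most \(20 B / L\) of the decks \((v, y)\) are finite; and
\item[(ii)] for each \(v' \in A^{m-1}\) and \(x \in A\), we have \(\sum_{a \in A} Q_{a v'} (x) \leq 1 + \rho / 2\).
\end{enumerate}

\begin{lemma} \label{lem:games}
A collection of type 1 is good with probability \(1 - o(1)\).  Moreover, suppose we make a collection and play \(N = \lfloor \rho B |A|^m / 2 \rfloor\) games with it.  The distributions of the resulting sequence of games under the two types are within total variation distance \(o(1)\).
\end{lemma}

\begin{proof}
We use the Chernoff bound: a sum of independent \([0,1]\)-valued variables with mean at most $M$ exceeds \((1 + \delta) M\) with probability at most \(e^{-\delta^2 M / 3}\), for \(0 < \delta \leq 1\).  It shows that each condition in (i) fails with probability at most \(e^{-10 B / (3L)}\).  For \(x = (y, z)\), the quantity \(B \sum_a Q_{a v'} (x)\) is the sum of the probabilities of colour $z$ in $|A|$ independent decks, and has mean \(|A| / D = B\).  Hence each condition in (ii) fails with probability at most \(e^{-\rho^2 B / 12}\).  By~\eqref{eq:sizes} and \(T = O(\Lambda)\), both bounds are below \(e^{-\Lambda^2}\).  There are at most \(2^{\Lambda + 1}\) conditions, so the first claim follows.

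Now fix a good collection.  Given that a game has at least $j$ draws, let $\phi_j$ be the distribution of the last $m$ letters after $j$ draws.  Since $\phi_0$ is uniform and \(\phi_{j+1} (v' x) = \sum_a \phi_j (a v') Q_{a v'} (x)\), condition (ii) gives \(\phi_j \leq (1 + \rho/2)^j / |A|^m\).  The probability that a game uses a given deck is thus at most
\[\sum_{j \geq 0} \frac{(1 - \rho)^{j+1} (1 + \rho/2)^j}{B |A|^m} \leq \frac{2}{\rho B |A|^m} \leq \frac{1}{N}\,.\]
Let \(J = \lceil 3 \Lambda \rceil\).  The games are independent once the collection is fixed, so a given deck is used in $J$ or more of them with probability at most \(\binom{N}{J} N^{-J} \leq 2^{1-J}\).  A given game has \(J (T+1)\) or more draws with probability \((1 - \rho)^{J / \rho} \leq e^{-J}\).  There are at most \(4^\Lambda\) decks and at most \(4^\Lambda\) games.  Therefore, with probability \(1 - o(1)\), every deck is drawn from at most \(J^2 (T + 1) = O (\Lambda^3)\) times, which is less than $L$.

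Finally, we may list an infinite sequence of draws from each deck in advance, and answer the $i$th request to that deck with the $i$th entry of its list.  By Lemma~\ref{lem:trick}, we can couple the two types, independently for each deck, so that corresponding lists agree in their first $L$ entries.  Make all other random choices identically for the two types.  The $N$ games then coincide unless some deck of type 1 is drawn from more than $L$ times, which has probability \(o(1)\).
\end{proof}

We still have to write the games in $\sigma$-ary characters so that the result is a source of order $k$.  Since \(|A| < S\), we can identify the letters with distinct blocks of $\ell$ characters, none of them equal to \(0^\ell\).  Fix a collection and a real number \(R > 0\), to be chosen below.  Starting from the context \(0^k\), we repeat the following \emph{cycle}.
\begin{enumerate}
\item Emit a geometric number of 0s with mean $R$; that is, keep emitting another 0 with probability \(R / (R+1)\).
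\item Play a game and emit its letters.  If \(\ell > 1\), also emit the \emph{marker} \(1 0^{2\ell} 1\) before the first letter and after every $m$th letter.
\item Emit 0s until the context is \(0^k\).
\end{enumerate}

\begin{lemma} \label{lem:order}
The distribution of each character, given all the characters before it, depends only on its context $w$.
\end{lemma}

\begin{proof}
If \(w = 0^k\), the next character is 0 with probability \(R / (R+1)\) and otherwise begins stage 2.  Suppose \(w \neq 0^k\).

When \(\ell = 1\) there are three cases.  If $w$ ends in 0, the next character is 0.  If $w$ consists of one or more 0s followed by letters, the next character is a uniform letter.  If \(w \in A^k\), the next character is 0 with probability $\rho$ and is otherwise distributed as $Q_w$.

When \(\ell > 1\), stage 3 emits at least \(k - \ell \geq \ell\) characters, so we can regard the decision to stop a game as the emission of the block \(0^\ell\).  A maximal run of 0s between non-zero characters has length exactly \(2\ell\) inside a marker, at least $k$ between games, and at most \(2\ell - 2\) elsewhere.  In particular, \(1 0^{2\ell} 1\) occurs only as a marker.  If $w$ ends in more than \(2 \ell\) 0s, we are in stage 3 and the next character is 0.

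Otherwise, there are two possibilities.  If the current game's first marker is incomplete, then $w$ has just one non-zero character, whose position determines the next character.  If that marker is complete, then at most \(m \ell + 2\ell + 1\) characters have followed the last complete marker.  Since \(k \geq m \ell + 5 \ell + 3\), the context contains that marker and the $\ell$ characters before it, so the two possibilities cannot be confused.  Those $\ell$ characters are all 0 exactly when the marker is the game's first.  Hence $w$ reveals our position in the current block or marker, whether the $m$ initial letters have been emitted, and whether the block \(0^\ell\) has been completed.  This determines the next character's distribution, except in a block that is \(0^\ell\) with probability $\rho$ and otherwise distributed as $Q_v$.  There we also need $v$ and the part of the block already emitted.  Together with at most one marker, these occupy the last \(m \ell + 3 \ell + 2 \leq k\) or fewer characters, so they too can be read from $w$.
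\end{proof}

We choose $R$ to put the two entropies on opposite sides of the gap.  Let $M$ be the expected total length of stages 2 and 3 if stage 3 always emitted exactly $k$ characters.  This does not depend on the collection, and the true expected length of a cycle lies between \(R + M - \ell\) and \(R + M\).  If \(\ell > 1\), the markers contribute at most \((2\ell + 2)(2 + T/m) = o (T \ell)\) to $M$.  Since \(m \ell \leq k \leq T \ell / K\), in both cases \(M \leq T \ell\, (1 + 2/K + o(1))\).  Put \(g = \log S - 2\) and define $R$ by
\begin{equation} \label{eq:rest}
R + M = \frac{T g}{\beta \log \sigma} = \frac{T \ell}{\beta}\, (1 - o(1))\,.
\end{equation}
Because \(2/K \leq (1/\beta - 1)/2\), we have \(R > 0\) and \(R = \Theta (T \ell) = \Theta (\Lambda)\).

\begin{lemma} \label{lem:source}
There is an integer \(n_0 = O (\Lambda)\) such that, for every collection and from every context that can occur, the context $n_0$ steps later is within total variation distance \(1/100\) of the unique stationary distribution.  The stationary source satisfies \((\alpha/2) \log \sigma \leq H < \alpha \log \sigma\) for every collection of type 0, and \(H \geq \beta \log \sigma\) for every good collection.
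\end{lemma}

\begin{proof}
At any point in a game, the expected number of letters still to be completed is at most \(m + 1 + T\).  Counting markers and stage 3 as well, the expected time to reach \(0^k\) is \(O (\Lambda)\).  So for some \(t = O(\Lambda)\), from any context we reach \(0^k\) within $t$ steps with probability at least \(1/2\).  We then stay there until step $t$ with probability at least \((R / (R+1))^t \geq e^{-t/R} = \Omega(1)\).  Two independent copies of the chain of contexts therefore meet with probability \(\Omega(1)\) in every $t$ steps, which proves the first claim.

The cycles are independent and identically distributed, so \(\pi(w)\) is the expected number of characters emitted in context $w$ during a cycle, divided by a cycle's expected length.  By the chain rule, $H$ is then the entropy of the string emitted in a cycle, divided by that expected length.  This string determines, and is determined by, the length of stage 1 and the game.  Its entropy is the sum of three terms: \(O (\log \Lambda)\) for the two geometric variables, \(m \log |A| \leq \Lambda\) for the initial letters, and the expected sum of the entropies of $Q_v$ over the game's draws, of which there are $T$ on average.

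For a good collection, (i) and~\eqref{eq:sizes} show that every $Q_v$ has entropy at least
\[\log B + (1 - 20/L) \log D \geq \log |A| - 20 \Lambda / L \geq g\,,\]
so \(H \geq T g / (R + M) = \beta \log \sigma\) by~\eqref{eq:rest}.

For a collection of type 0, every $Q_v$ has entropy at least \(\log B \geq r g / 2\), which in the same way gives \(H \geq (\alpha / 2) \log \sigma\).  Also, every $Q_v$ has entropy at most
\[\log B + 6 \log L \leq r \log S - \log L \leq r g - 3 \log \Lambda\,.\]
Since \(\ell \leq 2c \log \Lambda\) and \(K \geq 2c\), we have \(T \log \Lambda \geq \Lambda\).  By~\eqref{eq:rest}, a cycle's entropy is therefore at most
\[T r g - 2 \Lambda + O (\log \Lambda) < T r g - \alpha \ell \log \sigma = (R + M - \ell)\, \alpha \log \sigma\,,\]
and so \(H < \alpha \log \sigma\).
\end{proof}

These lemmas give our main bound.  For memoryless sources, Batu, Dasgupta, Kumar and Rubinfeld~\cite{BDKR05} studied multiplicative approximation of the entropy, and Valiant~\cite{Val11} showed that separating \(\alpha \log \sigma\) from \(\beta \log \sigma\) takes \(\sigma^{\alpha/\beta - o(1)}\) samples.  Gagie~\cite{Gag09} pointed out the lack of comparable results for Markov sources and gave a precursor of Theorem~\ref{thm:gagie}.  The closest later work we know is by Han et al.~\cite{HJL18}, who showed that estimating the entropy of a reversible first-order chain within a small additive constant takes \(\Theta (\sigma^2 / \log \sigma)\) characters, for a wide range of relaxation times.  Their lower bound does not cover gaps proportional to \(\log \sigma\), nor long contexts over a fixed alphabet.  Sk\'orski~\cite{Sko26} gives sharp bounds for binary sources of high order and bounded bias, but for the task of learning every transition probability.

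\begin{theorem} \label{thm:lower}
For all constants \(0 < \alpha < \beta < 1\) there is a constant $C$ such that the following holds whenever \(\sigma \geq 2\), \(k \geq 1\) and \(\sigma^k\) is sufficiently large.  Suppose a $\sigma$-ary $k$th-order Markov source is known to have mixing time at most \(C k \log \sigma\), and entropy either at most \(\alpha \log \sigma\) or at least \(\beta \log \sigma\).  Any algorithm that decides which with probability at least \(2/3\) must read at least
\[\frac{\sigma^{k + \alpha / \beta}}{(k \log \sigma)^C}\]
characters.  This remains true if, in the first case, the entropy is known to lie in \([(\alpha/2) \log \sigma,\ \alpha \log \sigma)\).
\end{theorem}

\begin{proof}
Take $C$ large enough that \(n_0 \leq C \Lambda\).  By Lemmas~\ref{lem:order} and~\ref{lem:source}, every collection of type 0 gives an admissible source of low entropy, and every good collection gives an admissible source of high entropy.

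Suppose an algorithm succeeds after reading at most \(N - n_0\) characters.  Make a random collection, start its process from \(0^k\), discard the first $n_0$ characters and run the algorithm on the rest.  For each fixed collection, the algorithm's input is within total variation distance \(1/100\) of the stationary source's output.  Hence it answers ``low'' with probability at least \(2/3 - 1/100\) under type 0 and, by Lemma~\ref{lem:games}, with probability at most \(1/3 + 1/100 + o(1)\) under type 1.  However, the first $N$ characters are determined, in the same way for both types, by the first $N$ games and the independent lengths of stage 1.  By Lemma~\ref{lem:games} the two probabilities differ by \(o(1)\), a contradiction.

It remains to bound $N$.  If \(\ell = 1\) then \(S^m = \sigma^k\), and otherwise \(S^m \geq \sigma^k / S^8 \geq \sigma^k / \Lambda^{16c}\).  With~\eqref{eq:sizes}, \(\rho = \Omega (1 / \Lambda)\) and \(\sigma^k = 2^\Lambda\), this gives \(N - n_0 \geq \sigma^{k + r} / \Lambda^{16c + 31}\).
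\end{proof}

\noindent In particular, even an estimate with additive error \(0.49 \log \sigma\), which is barely better than always answering \((\log \sigma) / 2\), needs \(\sigma^k / (k \log \sigma)^{O(1)}\) characters.

The exponent in Theorem~\ref{thm:lower} cannot be raised, and the reason comes from data compression.  Gagie~\cite[Lemma 2 and Corollary 3]{Gag06} showed that a $k$th-order model can be stored in \(O (\sigma^{k + 1/\lambda} \log \sigma)\) bits if we allow code lengths to grow by about a factor of $\lambda$.  Using the shortest such code length as an estimate gives the next theorem; we include a version of his rounding argument for completeness.

\begin{theorem} \label{thm:upper}
Let \(\mu > 0\) be a constant and let \(\lambda \geq 1\).  Given a $\sigma$-ary $k$th-order Markov source known to have mixing time at most $\tau$, we can read \(O (\sigma^{k + 1/\lambda} \log \sigma + \lambda^2 \tau \log^2 \sigma)\) characters and compute an estimate $\hat H$ such that \(H - \mu \leq \hat H \leq \lambda H + \mu\) with probability at least \(2/3\).  In particular, \(O (\sigma^{k + \alpha/\beta} \log \sigma)\) characters suffice for the problem in Theorem~\ref{thm:lower}.
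\end{theorem}

\begin{proof}
Define $\eta$ by \((1 - \eta)^2 = 2^{-\mu/2}\) with \(0 < \eta < 1\), and let \(\theta = (\eta / \sigma)^{1/\lambda}\).  Given a distribution $p$ on the alphabet, round each \(p(a)\) down to a multiple \(\tilde p (a)\) of \(\eta \theta\) and let \(q(a) = (1 - \eta) \tilde p (a) + \eta / \sigma\).  Then \(\sum_a q(a) \leq 1\).  If \(p(a) \geq \theta\) then \(q(a) \geq (1 - \eta)^2 p(a)\), and otherwise \(q(a) \geq \theta^\lambda\).  In both cases \(q(a) \geq 2^{-\mu/2} p(a)^\lambda\).  At most \((\sigma + 1)^{1 / (\eta \theta)}\) functions $q$ arise in this way.  Let $\mathcal F$ be the set of all assignments \(F = (q_w)\) of such functions to the contexts, so \(\log |\mathcal F| = O (\sigma^{k + 1/\lambda} \log \sigma)\).

Read $k$ characters and then $n$ more, \(s = s_1 \cdots s_n\), with contexts \(w_1, \ldots, w_n\).  Write \(F(s) = \prod_t q_{w_t} (s_t)\) and \(P(s) = \prod_t P (s_t \mid w_t)\), and set
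\[\hat H = \min_{F \in \mathcal F} \frac{1}{n} \log \frac{1}{F(s)}\,, \qquad I = \frac{1}{n} \log \frac{1}{P(s)}\,.\]
Rounding the source's own distributions shows that \(\hat H \leq \lambda I + \mu/2\).  Each \(F(s) / P(s)\) has mean at most 1, so by Markov's inequality, with probability at least \(5/6\) all these ratios are at most \(6 |\mathcal F|\).  In that case \(\hat H \geq I - \mu/2\), provided \(n \geq (2/\mu) \log (6 |\mathcal F|)\).

The mean of $I$ is $H$.  To bound its variance, let \(f_t = \log (1 / P (s_t \mid w_t))\).  Since \(\Pr [f_t > \log \sigma + x] \leq 2^{-x}\), the martingale differences \(f_t - h(w_t)\) have second moments \(O (\log^2 \sigma)\).  After $j$ steps the context is within total variation distance \(2^{-\lfloor j / \tau \rfloor}\) of $\pi$~\cite[Section 4.5]{LP17}, so the covariance of \(h(w_t)\) and \(h(w_{t+j})\) is at most \(2^{-\lfloor j / \tau \rfloor} \log^2 \sigma\).  Thus $I$ has variance \(O (\tau \log^2 \sigma / n)\).  By Chebyshev's inequality, \(|I - H| \leq \mu / (2 \lambda)\) with probability at least \(5/6\) once $n$ exceeds a suitable constant times \(\lambda^2 \tau \log^2 \sigma\).  This proves the first claim.

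For the second, take \(\mu = (\beta - \alpha) / 4\) and \(\lambda = (\beta - 3 \mu / \log \sigma) / \alpha\), so \(1 < \lambda < \beta / \alpha\).  A successful estimate is at most \(\beta \log \sigma - 2 \mu\) for a source of low entropy and at least \(\beta \log \sigma - \mu\) for one of high entropy.  Finally, \(1 / \lambda = \alpha / \beta + O (1 / \log \sigma)\) and \(\tau \log^2 \sigma = O (k \log^3 \sigma) = O (\sigma^{k + \alpha/\beta})\).
\end{proof}

Together, the last two theorems give the analogue for Markov sources of the bounds of Batu et al.\ and Valiant.  A \emph{$\gamma$-approximation} of $H$ is a number between \(H / \gamma\) and \(\gamma H\).

\begin{theorem} \label{thm:ratio}
For each constant \(\gamma > 1\) there is a constant $C$ such that the following holds whenever \(\sigma^k\) is sufficiently large.  For $\sigma$-ary $k$th-order Markov sources with mixing time at most \(C k \log \sigma\) and entropy at least \((\log \sigma) / (4 \gamma^2)\), finding a $\gamma$-approximation of the entropy with probability at least \(2/3\) requires \(\sigma^{k + 1/\gamma^2} / (k \log \sigma)^C\) characters, and can be done with \(O (\sigma^{k + 1/\gamma^2} \log \sigma)\).
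\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lower} with \(\alpha = 1 / (2 \gamma^2)\) and \(\beta = 1/2\).  A $\gamma$-approximation is less than \((\log \sigma) / (2 \gamma)\) when \(H < \alpha \log \sigma\), and at least that when \(H \geq \beta \log \sigma\), so the lower bound follows.

For the upper bound, let \(\delta = 4 \gamma^2 \mu / \log \sigma\) and \(\lambda = \gamma^2 (1 - \delta) - \delta\), where the constant $\mu$ is small enough that \(\lambda \geq 1\) for all \(\sigma \geq 2\).  Since \(\mu \leq \delta H\), Theorem~\ref{thm:upper} gives \((1 - \delta) H \leq \hat H \leq \gamma^2 (1 - \delta) H\).  Hence \(\hat H / (\gamma (1 - \delta))\) is a $\gamma$-approximation, and \(1 / \lambda = 1 / \gamma^2 + O (1 / \log \sigma)\).
\end{proof}

\noindent We have determined the power of $\sigma$ but not that of \(k \log \sigma\).  Our lower bound loses a factor of \((k \log \sigma)^{O (\beta / \alpha)}\), and we do not know whether this exponent can be made independent of $\alpha$ and $\beta$.

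\section*{Acknowledgments}

\noindent Several of our tools are borrowed.  Hiding entropy by matching the moments of integer-valued variables is an idea of Raskhodnikova, Ron, Shpilka and Smith~\cite{RRSS09}, and its connection with polynomial approximation was developed by Wu and Yang~\cite{WY16}, among others.  Interpolating at the squares, as in Lemma~\ref{lem:trick}, is familiar from \v{S}palek's dual polynomial for OR~\cite{Spa08}.  Listing each state's transitions in advance is a classical device~\cite{Bil61}, also used by Han et al.~\cite{HJL18}.

\end{document}
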